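# Sharp Rates of Discrete-Time Approximation in an Optimal Execution Problem with Market Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato obtained a continuous-time model of optimal execution as the limit of models with $n$ trading dates. We determine how fast the value functions converge in the Black–Scholes market, for the natural scaling of the impact function and for non-decreasing Lipschitz utilities. The error is $O(n^{-1/3})$ uniformly over all convex impact functions, and log-linear impact attains this order. For the impact function $\alpha\zeta^p$ with $p>1$ and concave utilities, the worst-case order is $n^{-(1-1/(2p))}$, up to logarithmic factors. The lower bound is given by a risk-neutral trader who has written sufficiently many put options. In particular, the sharp exponent for concave utilities is $3/4$ under log-quadratic impact, and it is discontinuous at $p=1$.

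## 1. Introduction

Optimal execution with market impact (MI) was first formulated in discrete time, in [3] and [1]. Continuous-time models are easier to analyse, but orders are placed at finitely many dates. It is therefore natural to ask how much of the continuous-time value a discrete-time trader can obtain.

Kato [6] treated a permanent multiplicative MI that is a convex function $g$ of the execution speed. He justified his continuous-time model by proving that the value function with $n$ trading dates converges to the continuous-time one. Analogous theorems hold for mean-reverting prices [7] and for uncertain MI [4]. None of these results gives a rate, and we know of no earlier upper or lower bound on the rate for this model.

For general controlled diffusions, Krylov [8] bounded the error of piecewise constant policies by $O(n^{-1/6})$. Jakobsen, Picarelli and Reisinger [5] improved this to $O(n^{-1/4})$, and to $O(n^{-1})$ under smoothness assumptions. These results require a compact control set. In [6] the speed is unbounded, and the trader also pays the post-trade price on each discrete order. Both features matter below. Rates for a different limit in optimal execution, that of vanishing quadratic costs, are studied in [11].

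We work in the Black–Scholes market with non-decreasing Lipschitz utilities, and we scale the discrete-time MI function as $g(n\psi)/n$. Our main contribution is a pair of examples that limit any quantitative version of Kato's theorem. We also prove that their exponents are the worst possible in the following classes.

| MI function | Lower bound (example) | Upper bound |
|---|---|---|
| convex | $c\,n^{-1/3}$ (linear $g$) | $C\,n^{-1/3}$ |
| $\alpha\zeta^p$, $p>1$ | $c\,n^{-1+1/(2p)}(\log n)^{1/(2p)}$ | $C\,n^{-1+1/(2p)}(\log n)^{a}$ (concave utility) |

In both examples the utility is the minimum of two affine functions.

Some ingredients come from earlier work. Passing between the two models by constant speeds and by delayed orders is the method of [6]; we refine the delay by cutting and splitting orders. The linear example uses the liquidation value of Lions and Lasry [9], as does Section 4 of [6]. Its balance between quadratic costs and shortfall risk is the one studied in the Almgren–Chriss model by Min, Moallemi and Maglaras [10]. In the second example the price is pinned near a strike. Pinning caused by the MI of hedgers is studied in [2]; here it results from optimal selling.

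Section 2 recalls the two models. Section 3 states the upper bounds and Section 4 gives the examples. Section 5 lists what remains open. The longer proofs are collected in Section 6.

## 2. The Model

Let $B$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$. Fix $\mu\in\mathbb R$ and $\sigma>0$, and put
$$G_t=e^{\sigma B_t-\mu t},\qquad G^*=\sup_{t\le1}G_t .$$
This is the price in the absence of trading. The trader starts with $\Phi_0>0$ shares. We normalise the initial cash to $0$ and the initial price to $1$. The MI function $g:[0,\infty)\to[0,\infty)$ is convex and continuously differentiable, with $g(0)=0$.

An admissible strategy on $[0,t]$ is a bounded, non-negative, progressively measurable process $\zeta$ with $\int_0^t\zeta_r\,dr\le\Phi_0$. Its cumulative impact is $I_r=\int_0^rg(\zeta_v)\,dv$. Its state $Z=(W,\varphi,S)$ consists of cash, holdings and price:
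$$W_r=\int_0^r\zeta_vS_v\,dv,\qquad \varphi_r=\Phi_0-\int_0^r\zeta_v\,dv,\qquad S_r=G_re^{-I_r}.$$
Let $\mathcal L$ be the set of Lipschitz functions on $D=\mathbb R\times[0,\Phi_0]\times[0,\infty)$ that are non-decreasing in each variable. For $u\in\mathcal L$ we set
$$V_t(u)=\sup_\zeta E[u(Z_t)].$$

Next let $h=1/n$. The discrete-time trader sells an $\mathcal F_{lh}$-measurable amount $\psi_l\ge0$ at each date $lh$, $0\le l<n$, with $\sum_l\psi_l\le\Phi_0$. The MI of one order is
$$g_n(\psi)=h\,g(\psi/h).$$
This choice satisfies condition [A] of [6] with zero error, and it is the one used in the numerical example there. With $I^n_l=\sum_{k\le l}g_n(\psi_k)$, the terminal state is
$$W^n=\sum_l\psi_lG_{lh}e^{-I^n_l},\qquad \varphi^n=\Phi_0-\sum_l\psi_l,\qquad S^n=G_1e^{-I^n_{n-1}} .$$
Let $V^n(u)$ be the supremum of $E[u(W^n,\varphi^n,S^n)]$, and define
$$e_n(u)=V_1(u)-V^n(u).$$
The convergence theorem in Appendix A of [6] gives $e_n(u)\to0$.

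Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $\mu$, $\sigma$, $\Phi_0$ and the Lipschitz constant of $u$. In statements specific to $g(\zeta)=\alpha\zeta^p$ they may also depend on $\alpha$ and $p$.

## 3. Main Results

The first bound holds for every MI function.

**Theorem 1.** *For all $u\in\mathcal L$ and $n\ge1$,*
$$-Cn^{-1/2}\le e_n(u)\le Cn^{-1/3},$$
*where $C$ does not depend on $g$.*

A strictly convex power gives a better exponent. We write
$$\kappa=1-\frac1{2p}.$$

**Theorem 2.** *Let $g(\zeta)=\alpha\zeta^p$ with $\alpha>0$ and $p>1$. There is $a=a(p)$ such that the following hold for $u\in\mathcal L$ and $n\ge3$.*

1. *If $u$ is concave on $D$, then $|e_n(u)|\le Cn^{-\kappa}(\log n)^a$.*
2. *Without concavity, $|e_n(u)|\le Cn^{-1/2}(\log n)^a$.*
3. *If $p\ge2$ and $u$ does not depend on the price, then $|e_n(u)|\le Cn^{-1}(\log n)^a$.*

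We prove these theorems in Sections 6.2 and 6.3. The examples in the next section show that the exponents $1/3$ and $\kappa$ cannot be increased.

## 4. Examples

### 4.1 Log-Linear Impact

Let $g(\zeta)=\alpha\zeta$ with $\alpha>0$. Put $F(x)=(1-e^{-\alpha x})/\alpha$ and $w^*=F(\Phi_0)$. We consider a trader who minimises the expected shortfall of the proceeds below $w^*$.

**Theorem 3.** *Assume $\tilde\mu=\mu-\sigma^2/2\ge0$ and let $u(w,\varphi,s)=\min\{w,w^*\}$. Then $e_n(u)\ge cn^{-1/3}$ for all large $n$.*

*Proof.* Selling everything at constant speed over a vanishing time interval shows that $V_1(u)=w^*$. We must therefore bound $E[(w^*-W^n)^+]$ from below for every discrete-time strategy.

Put $\theta_l=\sum_{k\le l}\psi_k$ and $\theta_{-1}=0$. For $r\in[lh,(l+1)h)$ define
$$q_r=w^*-F(\theta_l)\ge c(\Phi_0-\theta_l),\qquad a_l=\int_{\theta_{l-1}}^{\theta_l}(e^{-\alpha x}-e^{-\alpha\theta_l})\,dx\ge c\psi_l^2 .$$
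Let $M_t=\sigma\int_0^tq_rG_r\,dB_r$. Summation by parts gives
$$w^*-W^n=\sum_la_lG_{lh}+q_{1-}G_1+\tilde\mu\int_0^1q_rG_r\,dr-M_1\ \ge\ \sum_la_lG_{lh}-M_1 .$$
Since $M$ is a centred martingale, for every $t\le1$ we have
$$E[(w^*-W^n)^+]\ge\max\Big\{E\Big[\sum_la_lG_{lh}\Big],\ \tfrac12E|M_t|\Big\}.$$

Take $N=\lceil n^{1/3}\rceil$ and $t=Nh$. For large $n$, the event $\{\inf_{r\le t}G_r\ge1/2\}$ has probability at least $3/4$.

If $P(\theta_{N-1}\ge\Phi_0/2)\ge1/2$, the Cauchy–Schwarz inequality shows that the first term in the maximum is at least $c/N$.

Otherwise $E[M_t^2]\ge ct$. The Burkholder–Davis–Gundy inequality gives $E[M_t^4]\le Ct^2$, so Hölder's inequality yields
$$E|M_t|\ge E[M_t^2]^{3/2}E[M_t^4]^{-1/2}\ge c\sqrt t .$$
Both bounds are of order $n^{-1/3}$. ∎

### 4.2 Log-Power Impact

Let $g(\zeta)=\alpha\zeta^p$ with $\alpha>0$ and $p>1$. We consider a risk-neutral trader who has written $\Lambda$ cash-settled at-the-money puts:
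$$u_\Lambda(w,\varphi,s)=w-\Lambda(1-s)^+ .$$
This function is concave and belongs to $\mathcal L$.

We call a continuous-time strategy a *step strategy* if it is constant and $\mathcal F_{lh}$-measurable on each interval $[lh,(l+1)h)$. Let $\bar V^n(u)$ be the value over admissible step strategies.

**Theorem 4.** *There is $\Lambda_0=\Lambda_0(\mu,\sigma,\Phi_0,\alpha,p)$ such that, for each $\Lambda\ge\Lambda_0$ and all large $n$,*
$$e_n(u_\Lambda)\ge c\,n^{-\kappa}(\log n)^{1/(2p)} .$$
*The same bound holds for $V_1(u_\Lambda)-\bar V^n(u_\Lambda)$.*

The proof is in Section 6.4. Thus a logarithmic factor is necessary in the first assertion of Theorem 2, and the third assertion fails for price-dependent utilities. The bound for $\bar V^n$ shows that this loss is not caused by execution at the post-trade price.

**Remark 1.** The exponent has the following heuristic explanation. The trader sells until the price is close to the strike. At the last date he must leave a buffer of order $m=\sqrt{h\log n}$ against the remaining noise. A continuous-time trader observes most of that noise and can then use part of the buffer. An impact $m$ spread over a time $h$ corresponds to a volume of order $h^{1-1/p}m^{1/p}$, which is the order in Theorem 4.

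## 5. Concluding Remarks

For concave $u\in\mathcal L$ and $g(\zeta)=\alpha\zeta^p$, the worst-case exponent is $1/3$ at $p=1$ and $1-1/(2p)$ for $p>1$. The jump reflects two different losses. In the linear example the loss occurs at the initial time, where a block must be divided among several dates. In the power example it occurs at maturity, where the trader cannot react to the last price movements.

Three questions remain. Our bounds for $p>1$ differ by a power of $\log n$. For non-concave Lipschitz utilities we only place the worst-case exponent between $1/2$ and $\kappa$. Finally, the lower bounds apply to the general model of [6], which contains the Black–Scholes market, but we have not proved the upper bounds for state-dependent coefficients.

## 6. Appendix: Proofs

In Sections 6.1–6.3 we rescale $u$ so that it is $1$-Lipschitz in each variable. Since $|e_n(u)|\le C$, it suffices to consider large $n$.

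### 6.1 Preliminaries

We often delete part of a strategy. Suppose $0\le\zeta'\le\zeta$, and let $v=\int_0^1(\zeta_r-\zeta'_r)\,dr$. Since $I'\le I$, we have
$$W'_1\ge W_1-G^*v,\qquad \varphi'_1\ge\varphi_1,\qquad S'_1=e^{I_1-I'_1}S_1 .\tag{6.1}$$

We may also cancel all sales from the moment at which the cumulative impact would exceed
$$K=\log n .$$
In either model this loses at most $\Phi_0G^*h$ in cash, and it does not lower the other two variables. Restricting the total impact to $K$ therefore costs at most $Ch$.

The first lemma bounds the effect of moving payments in time. We extend strategies by zero outside their time interval.

**Lemma 1.** *Let $\zeta$ be admissible and $0<d\le1$. Let $A$ and $A'$ be bounded, adapted, non-decreasing and right-continuous processes that vanish before time $0$. Suppose $A_1=A'_1$ and $|A_t-A'_t|\le\int_{t-d}^{t+d}\zeta_r\,dr$. Then*
$$E\Big|\int_{[0,1]}G\,dA-\int_{[0,1]}G\,dA'\Big|\le\omega(d),$$
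*where we may take*

- *$\omega(d)=C\sqrt d$ in general;*
- *$\omega(d)=CK^{1/(2p)}d^\kappa$ if $g(\zeta)=\alpha\zeta^p$ and $I_1\le K$;*
- *$\omega(d)=CK^{1/p}d$ if in addition $p\ge2$.*

*Proof.* Put $q=A-A'$. By integration by parts the difference equals $-\int_0^1q\,dG$. Its $L^1$ norm is at most $C\,E[(G^*)^2\int_0^1q_t^2\,dt]^{1/2}$.

We always have $\int_0^1|q_t|\,dt\le2d\Phi_0$ and $|q|\le\Phi_0$. In the second case Hölder's inequality gives $|q|\le(2d)^{1-1/p}(K/\alpha)^{1/p}$. In the third case
$$\int_0^1q_t^2\,dt\le4d^2\int_0^1\zeta_r^2\,dr\le4d^2(K/\alpha)^{2/p}.$$
The three bounds follow. ∎

**Lemma 2.** *For $u\in\mathcal L$ and $0<d\le1/2$ we have $V_{1-d}(u)\ge V_1(u)-Cd$, with $C$ independent of $g$.*

*Proof.* Put $\lambda=1-d$. Given $\zeta$ on $[0,1]$, use $\zeta'_t=\zeta_{t/\lambda}$ in the market driven by the Brownian motion $B'_t=\sqrt\lambda B_{t/\lambda}$. Then $I'_{\lambda r}=\lambda I_r\le I_r$ and $\varphi'_\lambda\ge\varphi_1$.

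The variable $\xi=\sup_{r\le1}|G'_{\lambda r}-G_r|$ satisfies $E\xi\le Cd$. Moreover,
$$W'_\lambda\ge W_1-\Phi_0(dG^*+\xi),\qquad S'_\lambda\ge S_1-\xi .$$
This gives the assertion. ∎

**Lemma 3.** *For $u\in\mathcal L$ we have $V^n(u)\le V_1(u)+\omega(h)+Ch$, for any form of $\omega$ in Lemma 1 that applies to $g$.*

*Proof.* Take a discrete-time strategy. In the power case, restrict its total impact to $K$. The step strategy with speeds $\psi_l/h$ has the same terminal holdings and price. Its proceeds are at least $\int G\,dA$, where $dA_r=h^{-1}\psi_le^{-I^n_l}dr$ on $[lh,(l+1)h)$.

On the other hand $W^n=\int G\,dA'$, where $A'$ jumps by $\psi_le^{-I^n_l}$ at $lh$. Apply Lemma 1 with $d=h$. ∎

Finally, we introduce the semigroup of the price without trading:
$$P_tu(w,\varphi,s)=E[u(w,\varphi,sG_t)].$$
For $d\le1$, the function $P_du$ belongs to $\mathcal L$, has Lipschitz constant at most $C$, and satisfies
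$$P_du\ge u-Cs\sqrt d .\tag{6.2}$$

### 6.2 Proof of Theorem 1

Lemma 3 gives the lower bound. For the upper bound, let $N=\lceil n^{1/3}\rceil$ and $d=Nh$, and take an admissible $\zeta$ on $[0,1-d]$.

Cut $[0,1-d]$ at the grid points, and also at the first times when the volume sold reaches $k\Phi_0/N$, $1\le k<N$. This gives at most $n-1$ pieces $[t_{j-1},t_j]$, $j\ge1$. Each piece has length at most $h$ and volume $v_j\le\Phi_0/N$. The endpoints are stopping times with
$$jh-d\le t_{j-1}\le t_j\le jh .$$
Hence the discrete-time trader may sell $v_j$ at the date $jh$.

Jensen's inequality and $g(0)=0$ give $g_n(v_j)\le I_{t_j}-I_{t_{j-1}}$. Thus $I^n_j\le I_{t_j}$. Put
$$c_j=\int_{t_{j-1}}^{t_j}\zeta_re^{-I_r}dr\le v_je^{-I_{t_{j-1}}}.$$
A telescoping sum shows that
$$W^n\ge\sum_jv_jG_{jh}e^{-I_{t_j}}\ge\sum_jc_jG_{jh}-\frac{\Phi_0G^*}N .$$

By Lemma 1, the last sum is within $C\sqrt d$ of $W_{1-d}$ in $L^1$. Also $\varphi^n=\varphi_{1-d}$ and $S^n\ge S_{1-d}G_1/G_{1-d}$. Therefore
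$$V^n(u)\ge V_{1-d}(P_du)-C/N-C\sqrt d .$$
Now (6.2) and Lemma 2 give $e_n(u)\le C/N+C\sqrt d\le Cn^{-1/3}$. ∎

### 6.3 Proof of Theorem 2

In this section $g(\zeta)=\alpha\zeta^p$ with $p>1$. We first show that a polylogarithmic number of extra dates compensates for execution at the post-trade price.

**Proposition 1.** *There is $d=d_n$ with $h\le d\le Ch(\log n)^{p/(p-1)}$ such that*
$$V^n(u)\ge V_{1-d}(P_du)-\omega(d)-Ch,\qquad u\in\mathcal L .$$

*Proof.* Put
$$N=\big\lceil(2^{p+2}K)^{1/(p-1)}\big\rceil,\qquad R=\lceil\log_{3/2}(1+nK)\rceil,\qquad d=(NR+1)h .$$
Take an admissible $\zeta$ on $[0,1-d]$ with total impact at most $K$. Let $v_l$ be its volume on the $l$-th slot $[lh,(l+1)h)$, and set
$$c_l=\int_{lh}^{(l+1)h}\zeta_re^{-I_r}dr,\qquad j_l=g_n(v_l)\le I_{(l+1)h}-I_{lh} .$$

The discrete-time trader processes the slots in order, at consecutive dates starting from $h$. Let $M_l$ be $I_{lh}$ minus the impact that he has caused in processing the earlier slots. Thus $M_0=0$. He uses the following rule.

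- If $j_l\le M_l+h$, he sells $v_l$ at one date. Then $M_{l+1}\ge M_l$.
- Otherwise he splits $v_l$ equally among $N$ dates. The resulting impact is $N^{1-p}j_l\le j_l/2$, so $M_{l+1}+h\ge\frac32(M_l+h)$.

Since $M_l\le K$, at most $R$ slots are split. Slot $l$ is therefore processed between the dates $(l+1)h$ and $lh+d$, and the strategy is admissible.

We claim that every order belonging to slot $l$ has an impact factor $e^{-I^n}$ of at least $e^{-h}c_l/v_l$. For an unsplit slot the factor is $e^{-I_{lh}+M_l-j_l}\ge e^{-I_{lh}-h}$, which proves the claim.

For a split slot put $x=2^{-p}j_l\le K$. By Jensen's inequality, the first half of the volume of $\zeta$ in this slot causes an impact of at least $g_n(v_l/2)=x$. Hence
$$\frac{c_l}{v_l}e^{I_{lh}}\le\frac{1+e^{-x}}2\le e^{-\min\{x,1\}/4}\le e^{-x/(4K)}\le e^{-N^{1-p}j_l},$$
and the claim follows.

Let $A'$ distribute the mass $c_l$ equally among the dates of slot $l$, and put $A_t=\int_0^t\zeta_re^{-I_r}dr$. The claim gives $W^n\ge e^{-h}\int G\,dA'$. Moreover, $\varphi^n=\varphi_{1-d}$ and $S^n\ge S_{1-d}G_1/G_{1-d}$. Lemma 1 completes the proof. ∎

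The next proposition is the main estimate. It bounds the cost of a final price movement to which the trader cannot react, and it improves on the order $\sqrt d$ given by (6.2).

**Proposition 2.** *If $u\in\mathcal L$ is concave, then for all small $d>0$,*
$$V_1(P_du)\ge V_1(u)-Cd^\kappa\log^2(1/d).$$

*Proof.* We may assume that $u$ is smooth with bounded derivatives. Indeed, average $u(w+rx_1,(1-r)\varphi+r\Phi_0x_2,s+rx_3)$ against a smooth density supported in $(0,1)^3$. This preserves our assumptions and converges uniformly to $u$ as $r\downarrow0$.

Put
$$\ell=\log(1/d),\qquad L=d^{-1/(2p)},\qquad \varepsilon=L/g(L),\qquad m=C_1\sqrt{d\ell},$$
where $C_1$ is so large that $E[(1-e^mG_d)^+]\le d$. Note that
$$\zeta\le\varepsilon g(\zeta)\quad(\zeta\ge L),\qquad \zeta\le L+\varepsilon g(\zeta)\quad(\zeta\ge0).\tag{6.3}$$

*Step 1.* We use fast sales to build a price buffer. Let $\zeta^0$ be $d$-optimal for $V_1(u)$, with state $Z^0$. Call a time $r$ *marked* if $\zeta^0_r>L$ or $r>1-d\ell$. Let $\rho$ be the first time when the impact accumulated at marked times reaches $m$, and let $\rho=1$ if this never happens.

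Obtain $\zeta$ from $\zeta^0$ by deleting the sales at marked times before $\rho$. The deleted volume is at most $\varepsilon m+Ld\ell\le C\ell d^\kappa$. By (6.1), $\zeta$ is $\eta$-optimal for $V_1(u)$, where
$$\eta=C\ell d^\kappa .$$
Let $Z$ be the state of $\zeta$, and let $Y$ be the state of $\xi=\zeta1_{[0,\rho]}$. Then $\xi\le L$, and $\xi$ vanishes after time $1-d\ell$.

Put $\Gamma=u-P_du$. Jensen's inequality gives $\Gamma\ge-Cds$. If the level $m$ is reached, then $S_1=e^mS^0_1$, and so
$$P_du(Z_1)\ge u(Z^0_1)-C\eta G^* .$$
Otherwise $Z_1=Y_1$, and
$$P_du(Z_1)\ge u(Z^0_1)-C\eta G^*-\Gamma(Y_1).$$
Together with the lower bound on $\Gamma$, these inequalities give
$$V_1(P_du)\ge V_1(u)-C\eta-E[\Gamma(Y_1)].\tag{6.4}$$

*Step 2.* Write $f_t=P_tu$, $\Gamma_t=f_t-f_{t+d}$ and $\mathcal D=s\,\partial_s$. Let $k_t$ be the density of $\log G_t$. For $d\ell\le t\le1$ we have $\|k_t-k_{t+d}\|_{L^1}\le Cd/t$, and hence
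$$|\partial_w\Gamma_t|+|\partial_\varphi\Gamma_t|\le Cd/t .$$

Next,
$$\log\frac{k_{t+d}(y)}{k_t(y)}=-\frac12\log\Big(1+\frac dt\Big)+\frac{y^2d}{2\sigma^2t(t+d)}-\frac{\mu^2d}{2\sigma^2}.$$
Choose $C_2$ so large that the integral of $e^y(k_t+k_{t+d})$ over $|y|>C_2\sqrt{t\ell}$ is at most $Cd^2$. On the remaining range we have $|k_t-k_{t+d}|\le C(\ell d/t)k_t$. Since $0\le\mathcal Du\le s$, it follows that
$$|\mathcal D\Gamma_t|\le C\frac{\ell d}t\,\mathcal Df_t+Cd^2s .$$

We also have $|\Gamma_1(Y_0)|\le Cd$. Itô's formula for $\Gamma_{1-r}(Y_r)$ gives
$$E[\Gamma(Y_1)]=\Gamma_1(Y_0)+E\int_0^1\big\{\xi_r(s\partial_w-\partial_\varphi)\Gamma_{1-r}-g(\xi_r)\mathcal D\Gamma_{1-r}\big\}(Y_r)\,dr .$$
Using $Ld=d^\kappa$, we obtain
$$E[\Gamma(Y_1)]\le C\eta+C\ell d\ E\int_0^{1-d\ell}\frac{g(\xi_r)\,\mathcal Df_{1-r}(Y_r)}{1-r}\,dr .\tag{6.5}$$

*Step 3.* Fix $0<\tau\le1/2$, and put $a=1-2\tau$ and $b=1-\tau$. We use concavity and near-optimality to show that
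$$E\int_a^bg(\xi_r)\,\mathcal Df_{1-r}(Y_r)\,dr\le C(L\tau+\eta).\tag{6.6}$$

Let $X=(w,\varphi,x)$ be the terminal state of $\zeta1_{[0,a]}$. Let $w'$, $v$ and $\delta$ be the proceeds, volume and impact of $\zeta$ on $[a,1]$, so that
$$Z_1=(w+w',\varphi-v,xe^{-\delta}).$$
Let $\delta_0\le\delta$ be the impact of $\xi$ on $[a,b]$. By (6.3),
$$\varepsilon\delta_0\le L\tau,\qquad v\le2L\tau+\varepsilon\delta,\qquad w'\le G^*\min\{v,\ 2L\tau+\varepsilon\}.\tag{6.7}$$
The last bound uses $\int_a^1g(\zeta_r)e^{-I_r}dr\le1$.

Define the non-negative variables
$$\begin{aligned}
\Delta_0&=u(X)-u(w,\varphi,xe^{-\delta_0}),\\
\Delta_1&=u(w+w',\varphi-v,xe^{\delta_0-\delta})-u(Z_1),\\
\Delta_2&=u(X)-u(Z_1)+w'.
\end{aligned}$$

By Itô's formula, the left side of (6.6) is at most $E[f_{2\tau}(Y_a)-f_\tau(Y_b)]+CL\tau$. This expectation is the difference between the expected utilities of $\xi1_{[0,a]}$ and $\xi1_{[0,b]}$. The two strategies agree on $\{\rho\le a\}$, and on $\{\rho>a\}$ the first has terminal state $X$. Hence the left side of (6.6) is at most $E\Delta_0+CL\tau$.

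Comparing $\zeta$ with $\zeta-\xi1_{[a,b]}$ and with $\zeta1_{[0,a]}$, we get
$$E\Delta_1\le\eta+CL\tau,\qquad E\Delta_2\le\eta+C(L\tau+\varepsilon).\tag{6.8}$$

If $\delta_0=0$, then $\Delta_0=0$. Otherwise put
$$\lambda_0=\frac{1-e^{-\delta_0}}{1-e^{-\delta}},\qquad \lambda_1=e^{\delta_0-\delta}\lambda_0 .$$
The function $\chi(\lambda)=u(X+\lambda(Z_1-X))$ is concave on $[0,1]$. The price coordinate of its argument equals $xe^{-\delta_0}$ at $\lambda_0$, and $xe^{\delta_0-\delta}$ at $1-\lambda_1$. Monotonicity, the Lipschitz bound and concavity therefore give
$$\frac{\Delta_0}{\lambda_0}-w'\le\frac{\chi(0)-\chi(\lambda_0)}{\lambda_0}\le\chi(0)-\chi(1)\le\frac{\chi(1-\lambda_1)-\chi(1)}{\lambda_1}\le\frac{\Delta_1}{\lambda_1}+v .$$

If $\delta\le1$, then $\lambda_0\le\min\{1,2\delta_0/\delta\}$, and (6.7) gives
$$\Delta_0\le e\,\Delta_1+\lambda_0(v+w')\le e\,\Delta_1+4(1+G^*)L\tau .$$
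If $\delta>1$, then $\lambda_0\le\min\{1,2\delta_0\}$, and
$$\Delta_0\le\lambda_0\Delta_2\le\min\{1,2L\tau/\varepsilon\}\,\Delta_2 .$$
Taking expectations and using (6.8), we obtain (6.6).

*Step 4.* Apply (6.6) with $\tau=2^{-j}$, for those $j\ge1$ with $2\tau>d\ell$. There are at most $C\ell$ such values, and $\sum1/\tau\le C/(d\ell)$. Thus (6.5) gives
$$E[\Gamma(Y_1)]\le C\eta+C\ell d\sum_\tau\Big(L+\frac\eta\tau\Big)\le C\ell^2d^\kappa .$$
With (6.4), this proves the proposition. ∎

We can now prove Theorem 2. Proposition 1 and Lemma 2 give
$$V^n(u)\ge V_1(P_du)-\omega(d)-Cd,\qquad d=d_n .$$
To compare $V_1(P_du)$ with $V_1(u)$, use Proposition 2 for the first assertion, (6.2) for the second, and $P_du=u$ for the third. Lemma 3 gives the opposite inequalities. ∎

### 6.4 Proof of Theorem 4

Write $u=u_\Lambda$ with $\Lambda\ge1$, and put $\ell=\log n$. Consider the step strategy in the proof of Lemma 3, without truncation. It has the same terminal price as the discrete-time strategy. Since $E[G_r\mid\mathcal F_{lh}]\ge(1-Ch)G_{lh}$ on slot $l$, its expected proceeds are at least $E[W^n]-Ch$. Thus
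$$V^n(u)\le\bar V^n(u)+Ch,$$
and it suffices to bound $V_1(u)-\bar V^n(u)$ from below.

Fix a step strategy $\zeta$ that is $h^2$-optimal for $\bar V^n(u)$. We locate its price at the last date and then improve it within the last slot.

Put
$$\chi(\beta)=\beta^{1/p}+(1-\beta)^{1/p},\qquad 3\vartheta=\chi(1/2)-\chi(2/5)>0 .$$
Choose $\gamma\in(0,1)$ so small that
$$e^{p\gamma}\le2,\qquad(\gamma/\alpha)^{1/p}\le\Phi_0,\qquad\chi(1/2)(1-\gamma)^{1/p}e^{-\gamma}\ge\chi(1/2)-\vartheta .$$
By Hölder's inequality, any path with $I_1\le\gamma$ satisfies the volume constraint. Define
$$H_t=\Big\{\sup_{r\le t}G_r\le e^\gamma\Big\},\qquad y_t=(S_t^p-1)^+ .$$

*Step 1.* We show that the price is not far above the strike at the last date:
$$E[y_{1-h};H_{1-h}]\le C\sqrt{h\ell}.\tag{6.9}$$

Let $\tau=2^jh\le1/2$ with $j\ge0$. Put $a=1-2\tau$, $b=1-\tau$ and $y=y_a$. For $r\ge a$ define
$$U_r=G_r/G_a,\qquad R_r=(G_ae^{-I_r})^p,\qquad \xi=\sup_{a\le r\le1}|U_r^p-1| .$$
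The variable $\xi$ is independent of $\mathcal F_a$, and $E\xi\le C\sqrt\tau$. On $H_a$ we have $y\le1$, $R\le2$ and
$$|S_r^p-R_r|\le2\xi,\qquad \zeta_rS_r=U_r\Big(\frac{-R_r'}{p\alpha}\Big)^{1/p}.\tag{6.10}$$

Work on $H_a\cap\{y>0\}$, and set
$$\beta=\min\Big\{1,\frac{R_a-R_b}y\Big\},\qquad z=(1-R_1)^+,\qquad k=\tau^{1-1/p}(p\alpha)^{-1/p}.$$
Then $R_a-R_b\le\beta y+z$ and $R_b-R_1\le(1-\beta)y+z$. Applying Hölder's inequality to (6.10) on $[a,b]$ and on $[b,1]$ gives
$$W_1-W_a\le ky^{1/p}\chi(\beta)+2kz^{1/p}+Ck\xi .$$
Moreover $z\le2\xi+p(1-S_1)^+$, and $2k(px)^{1/p}-\Lambda x\le C\tau$ for all $x\ge0$. With $\bar\beta=E[\beta\mid\mathcal F_a]$, Jensen's inequality gives
$$E[W_1-W_a-\Lambda(1-S_1)^+\mid\mathcal F_a]\le ky^{1/p}\chi(\bar\beta)+C\tau^\kappa .\tag{6.11}$$

Compare this with selling on $[a,1]$ at the constant speed that lowers $R$ from $1+y$ to $1+\gamma y$. The total impact is then at most $\log G_a\le\gamma$, so this continuation is admissible. It satisfies
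$$-R'\ge\frac{(1-\gamma)y}{2\tau(1+y)} .$$
Choose $C_3$ large. If $y\ge C_3\sqrt{\tau\ell}$, this continuation ends below the strike with conditional probability at most $h$. By (6.10) and the choice of $\gamma$, its conditional payoff is then at least
$$ky^{1/p}\big(\chi(1/2)-\vartheta\big)-C\tau .\tag{6.12}$$

Let $\mathcal B=H_a\cap\{y\ge C_3\sqrt{\tau\ell},\ \bar\beta<2/5\}\in\mathcal F_a$. On $\mathcal B$ we have $ky^{1/p}\ge c\ell^{1/(2p)}\tau^\kappa$. For large $n$, (6.11) and (6.12) show that switching to this continuation on $\mathcal B$ gains at least $\vartheta ky^{1/p}\ge chy$. Near-optimality therefore gives $E[y;\mathcal B]\le Ch$.

On $H_a$ we have $y_b\le(1-\beta)y+2\xi$, where we put $\beta=0$ if $y=0$. Hence
$$E[y_b;H_b]\le\tfrac35E[y_a;H_a]+C\sqrt{\tau\ell}.$$
Since $3/5<2^{-1/2}$, iteration over $j$ proves (6.9).

*Step 2.* We show that fast selling is rarely followed by a price below the strike. For $L>0$ define
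$$F_L=\Big\{\int_0^1g(\zeta_r)1_{\{\zeta_r>L\}}\,dr\ge\sqrt h\Big\}\in\mathcal F_{1-h}.$$
Cancel the slots with speed above $L$ in chronological order until an impact $\sqrt h$ has been saved, lowering the speed only partly in the last of them if necessary. The result is a step strategy.

For $\zeta>L$ and $0\le\zeta'\le\zeta$ we have $g(\zeta)-g(\zeta')\ge\alpha L^{p-1}(\zeta-\zeta')$. The deleted volume is therefore at most $\sqrt h\,L^{1-p}/\alpha$. The payment on the puts never increases, and on $F_L\cap\{1/2\le S_1\le e^{-\sqrt h}\}$ it falls by at least $\Lambda\sqrt h/2$. Thus (6.1) and near-optimality give
$$P\big(F_L,\ 1/2\le S_1\le e^{-\sqrt h}\big)\le\frac{C_0}\Lambda\big(h^{3/2}+L^{1-p}\big).\tag{6.13}$$
Comparison with the strategy of not trading gives
$$P(G_1\ge1,\ S_1<1/2)\le C_0/\Lambda .\tag{6.14}$$
Here $C_0$ does not depend on $\Lambda$, $L$ or $n$.

Let $\mathcal E=H_1\cap\{G_1\ge e^{\gamma/2}\}$ and $\pi_0=P(\mathcal E)>0$. On $\mathcal E\cap\{S_1\le1\}$ we have $I_1\ge\gamma/2$. For large $n$ this event is therefore contained in $F_{L_0}$, where $g(L_0)=\gamma/4$. By (6.13) and (6.14), there is $\Lambda_0$ such that
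$$P\big(\mathcal E,\ S_1\le e^{-\sqrt h}\big)\le\pi_0/4\qquad\text{for }\Lambda\ge\Lambda_0 .$$

Fix such a $\Lambda$. By (6.9) and Markov's inequality, there is $C_4$ such that
$$\Omega_1=\mathcal E\cap\big\{\log S_1>-\sqrt h,\ \log S_{1-h}\le C_4\sqrt{h\ell}\big\}$$
has probability at least $\pi_0/2$.

*Step 3.* We show that the trader leaves a buffer of order $\sqrt{h\ell}$. The variable $x=\log G_{1-h}-I_1$ is $\mathcal F_{1-h}$-measurable, and
$$x\le\log S_{1-h},\qquad \log S_1=x+\sigma(B_1-B_{1-h})-\mu h .$$
On $\Omega_1$, outside an event of probability $o(1)$, both $|x|$ and $|\log S_1|$ are therefore at most $h^{3/8}$.

Suppose that $|\log S_1|\le h^{3/8}$ and $I_1-I_{1-\sqrt h}\le h^{3/8}$. Then $B_1-B_{1-\sqrt h}$ lies in an $\mathcal F_{1-\sqrt h}$-measurable interval of length $Ch^{3/8}$. This has probability at most $Ch^{1/8}$.

If instead $I_1-I_{1-\sqrt h}>h^{3/8}$, then $F_{L_1}$ occurs for large $n$, where $g(L_1)=h^{-1/8}/2$. Consequently
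$$\Omega_2=H_{1-h}\cap F_{L_1}\cap\big\{x\ge-h^{3/8},\ \log S_{1-h}\le C_4\sqrt{h\ell}\big\}\in\mathcal F_{1-h}$$
has probability at least $\pi_0/2-o(1)$.

Put
$$\nu=\frac{p-1}{8p},\qquad c_0=\sigma\sqrt{\nu/6},\qquad m=c_0\sqrt{h\ell}.$$
For $L=L_1$, the right side of (6.13) is $O(n^{-\nu})$. On $\{-h^{3/8}\le x\le2m\}$, the Gaussian tail estimate gives, for large $n$,
$$P\big(1/2\le S_1\le e^{-\sqrt h}\mid\mathcal F_{1-h}\big)\ge n^{-3c_0^2/\sigma^2}=n^{-\nu/2}.$$
It follows that $P(\Omega_2,\ x\le2m)=O(n^{-\nu/2})$. Hence $\Omega_3=\Omega_2\cap\{x>2m\}$ has probability at least $\pi_0/3$ for large $n$.

*Step 4.* We now use part of the buffer. Put $\theta=c_0^2/(8\sigma^2)<1$ and $t_0=1-\theta h$. The event
$$\Omega_4=\Omega_3\cap\{B_{t_0}\ge B_{1-h}\}\in\mathcal F_{t_0}$$
has probability at least $\pi_0/6$.

Let $\bar\zeta$ be the speed in the last slot. On $\Omega_4$, replace it during $[t_0,1]$ by the speed $\zeta'$ defined by
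$$g(\zeta')=g(\bar\zeta)+\frac m{\theta h}.$$
The total impact becomes $\log G_{1-h}-x+m\le\gamma$, so the new strategy is admissible.

On $\Omega_4$ we have $hg(\bar\zeta)=\log S_{1-h}-x\le C_4\sqrt{h\ell}$. Hence $\zeta'\ge(1+c)\bar\zeta$, and for large $n$,
$$e^{-m}\zeta'-\bar\zeta\ge c\,\zeta'\ge c\,(m/h)^{1/p}.$$
The new price is at least $e^{-m}S_r$, and $E[S_r\mid\mathcal F_{t_0}]\ge1/2$ on $\Omega_4$ for $r\in[t_0,1]$. The expected proceeds therefore increase by at least
$$c\,h\,(m/h)^{1/p}\ge c\,h^\kappa\ell^{1/(2p)} .$$

On $\Omega_4$ the new terminal log-price is at least $m-|\mu|h+\sigma(B_1-B_{t_0})$. It is negative with conditional probability at most
$$\exp\Big(-\frac{m^2}{8\sigma^2\theta h}\Big)=h .$$
The expected payment on the puts thus increases by at most $\Lambda h$. We conclude that
$$V_1(u)-\bar V^n(u)\ge c\,h^\kappa\ell^{1/(2p)}-\Lambda h-h^2 .$$
Since $\kappa<1$, this proves the theorem. ∎
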